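\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Ltwo}{\mathcal{L}_2(\R)}

\title{Sharp Time Localization of Precoded Faster-Than-Nyquist Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
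We study how much energy a block of $n$ faster-than-Nyquist (FTN) symbols emits outside its time slot, when the pulses are orthonormalized by precoding and the data are uncorrelated and of equal power. Gattami, Ringh and Karlsson gave a qualitative localization theorem for band limited pulses with a nonvanishing, piecewise smooth amplitude spectrum, sent at a symbol rate of twice the bandwidth. We show that, for every finite energy pulse and every symbol rate, the fraction of the mean energy inside the slot tends to the fraction of frequencies at which the folded spectrum is nonzero. Localization therefore holds if and only if that spectrum is positive almost everywhere. When it is positive exactly on a shorter symmetric interval, we also find where the remaining energy goes.

We then turn to band limited pulses sent at twice the bandwidth. If the spectrum is piecewise Lipschitz and bounded away from zero on the band, apart from finitely many periodic power factors, the mean energy outside the slot is $\kappa\log n+O(1)$ symbol energies, with an explicit $\kappa$. Conversely, no pulse of that bandwidth, even one designed for the given $n$, loses less than $\pi^{-2}\log n-C$, where $C$ is an absolute constant. Root-raised-cosine pulses attain this bound up to an additive constant.
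\end{abstract}

\section{Introduction}

\subsection{Background and previous work}

In faster-than-Nyquist (FTN) signaling, which goes back to Mazo \cite{mazo}, pulses are packed more densely than orthogonality allows. Rusek and Anderson \cite{rusek} showed that this recovers the capacity that orthogonal signaling loses to the excess bandwidth of a practical pulse. However, band limited signals have infinite duration. A rate in bits per second is meaningful only if a block of symbols essentially stays in the time slot allotted to it, a point made by Wyner \cite{wyner}.

Gattami, Ringh and Karlsson \cite{grk} showed that FTN signals need not stay in their slot, and that ignoring this leads to rates above the Shannon capacity. They proposed to precode the data with the inverse square root of the Gram matrix of the pulses. Their main theorem \cite[Theorem 1]{grk} states that the precoded signal is well localized in time under three conditions: the pulse is band limited and the symbol rate is twice the bandwidth, the amplitude spectrum is piecewise continuously differentiable, and the spectrum has no zero on the closed band. The argument is that the effective pulse of a fixed symbol tends to a pulse with a flat amplitude spectrum. It gives no estimate of the energy outside the slot.

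Convergence of the effective pulses had been studied, under the name L\"owdin orthogonalization, by Walk and Jung \cite{walk}, for continuous, compactly supported pulses whose translates form a Riesz basis. Later work on precoded FTN, such as \cite{ishihara,zhang}, is mainly concerned with information rates. Kim \cite{kim} imposes a constraint on the mean out-of-interval energy for signals without precoding, and evaluates it numerically. For unrestricted band limited waveforms, the best possible localization is described by the eigenvalue asymptotics of Landau and Widom \cite{lw}. Related logarithmic terms occur in traces and determinants of Toeplitz matrices with singular symbols \cite{basor,dik}. We are not aware of a necessary and sufficient condition for localization of the precoded signal, or of sharp bounds on its energy outside the slot for non-orthogonal pulses.

\subsection{Contribution}

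Let $L_n$ be the mean energy outside the slot for a precoded block of $n$ uncorrelated unit energy symbols. Let $\sigma$ be the fraction of frequencies at which the folded spectrum is nonzero.

Theorem \ref{thm:first} shows that $L_n/n\to1-\sigma$ for every pulse of finite energy and every symbol rate. It also shows that the effective pulses converge if and only if $\sigma=1$. Thus all three conditions of \cite[Theorem 1]{grk} are replaced by a single one, which is necessary and sufficient. If the folded spectrum is positive exactly on a symmetric interval and $\sigma<1$, Theorem \ref{thm:profile} gives the limiting energy in a window of any length proportional to $n$. Proposition \ref{prop:rate} accounts exactly for the excess over the Shannon capacity found in \cite{grk}.

We go on to the second order behavior in the setting of \cite{grk}, that is, band limited pulses sent at twice the bandwidth. Theorem \ref{thm:second} gives $L_n=\kappa\log n+O(1)$ with an explicit $\kappa$. It applies to piecewise Lipschitz spectra with finitely many jumps and power type zeros, with the same order at the two band edges (Definition \ref{def:fh}). Theorem \ref{thm:converse} is a converse without any regularity assumption: $L_n\ge\pi^{-2}\log n-C$ for all pulses of that bandwidth, with an absolute constant $C$. Together they solve the pulse design problem for $L_n$ up to an additive constant, and they show that the root-raised-cosine pulse is a solution.

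\section{Preliminaries and Properties of Precoded Pulses}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\Ltwo$, and $G(\omega)=\int g(t)e^{-i\omega t}dt$ for the Fourier transform of $g$. The mean of a function over $[-\pi,\pi]$ is denoted by $\int_\T$, and $z=e^{-i\omega}$. Subsets of $[-\pi,\pi]$ are extended periodically when needed, and $|B|$ is the Lebesgue measure of $B$. The orthogonal projection onto a closed subspace $U$ is $\Pi_U$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Logarithms without a subscript are natural.

Time is scaled so that the symbol spacing is one. Since the pulse is arbitrary, this covers every symbol rate. A symbol rate of twice the bandwidth, which we call the \emph{critical rate}, corresponds to the band $[-\pi,\pi]$.

\begin{definition}[Folded spectrum]
For $0\ne g\in\Ltwo$, let
$$
f(\omega)=\sum_{\ell\in\Z}|G(\omega+2\pi\ell)|^2,\qquad
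\Sigma=\{\omega\in[-\pi,\pi]:f(\omega)>0\},\qquad
\sigma=\frac{|\Sigma|}{2\pi}.
$$
\end{definition}

Put $h_k(t)=g(t-k)$, let $V_{[i,j]}$ be the span of $h_i,\dots,h_j$, and let $V_n=V_{[0,n-1]}$. The transforms of the elements of $V_n$ are the functions $p(z)G$, where $p$ is a polynomial of degree less than $n$. If $m$ is $2\pi$-periodic, the signal with transform $mG$ has energy $\int_\T|m|^2f$. A nonzero polynomial has finitely many zeros, so the Gram matrix $[H_n]_{k\ell}=\langle h_\ell,h_k\rangle$, $0\le k,\ell<n$, is positive definite.

\begin{definition}[Precoded signal \cite{grk}]
For data $d\in\C^n$, let $A=H_n^{-1/2}d$ and
$$
X(t)=\sum_{k=0}^{n-1}A_kh_k(t)=\sum_{k=0}^{n-1}d_k\,\xi_k^{(n)}(t).
$$
The \emph{effective pulses} $\xi_k^{(n)}$ form an orthonormal basis of $V_n$. The \emph{slot} of the block is $\Omega_n=J_0\cup\dots\cup J_{n-1}$, where $J_k=[k-\frac12,k+\frac12)$.
\end{definition}

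\begin{definition}[Leakage]
For a closed subspace $U\subset\Ltwo$ with orthonormal basis $(x_i)$ and a measurable $\Omega\subset\R$, let $\En(U,\Omega)=\sum_i\int_\Omega|x_i|^2$. The \emph{leakage} is
$$
L_n=L_n(g)=\En(V_n,\R\setminus\Omega_n).
$$
We also write $e_n(k)=\En(V_n,J_k)$. The precoded signal is \emph{well localized} if $L_n/n\to0$.
\end{definition}

If $\E\,dd^*=I_n$, then $X(t)$ has mean energy $n$, of which $L_n$ lies outside the slot.

\begin{lemma}\label{lem:energy}
The number $\En(U,\Omega)$ does not depend on the basis. It is increasing in $U$ and additive over orthogonal sums. If $\dist(x,U_i)\to0$ for every $x\in U$, then $\liminf_i\En(U_i,\Omega)\ge\En(U,\Omega)$.
\end{lemma}
\begin{proof}
For an orthonormal basis $(y_\ell)$ of $\Lt(\Omega)$ we have $\En(U,\Omega)=\sum_\ell\|\Pi_Uy_\ell\|^2$, which gives the first claims. The last hypothesis implies $\limsup_i\dist(y,U_i)\le\dist(y,U)$, and so $\liminf_i\|\Pi_{U_i}y\|\ge\|\Pi_Uy\|$, for every $y$. Now apply Fatou's lemma.
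\end{proof}

In particular, the leakage is the same for all precoders $A=Md$ with $M^*H_nM=I_n$. This includes Cholesky precoding and eigenvector precoding with equal powers.

\begin{proposition}[Shift invariant spaces]\label{prop:sis}
For measurable $B\subset\Sigma$, let $V_B$ be the space of signals with transform $mG$, where $m$ is periodic, vanishes off $B$, and satisfies $\int_\T|m|^2f<\infty$. Then $V_\Sigma$ is the closed span of all $h_k$, and
$$
\En(V_B,J_0)=\frac{|B|}{2\pi}.
$$
\end{proposition}
\begin{proof}
This follows from the standard description of such spaces \cite{bdr,bl}. The first claim holds because trigonometric polynomials are dense in $\Lt(f\,d\omega)$. Let $\xi_B\in V_B$ have transform $1_BG/\sqrt f$. If $x\in V_B$ has transform $mG$, the numbers $\langle x,\xi_B(\cdot-k)\rangle$ are the Fourier coefficients of $m\sqrt f$. Hence $\|\Pi_{V_B}y\|^2=\sum_k|\langle y,\xi_B(\cdot-k)\rangle|^2$ for all $y$. Summing over an orthonormal basis of $\Lt(J_0)$ gives $\En(V_B,J_0)=\|\xi_B\|^2=|B|/2\pi$.
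\end{proof}

\begin{proposition}[Christoffel--Darboux decomposition]\label{prop:cd}
Let $a_n$ be a unit vector in $V_{[0,n]}$ orthogonal to $V_{[1,n]}$, with transform $Q_n(z)G$. Let $\tilde a_n$ have transform $z^n\overline{Q_n(z)}G$. Then $\|\tilde a_n\|=1$, and we have the orthogonal sums
$$
V_{[0,n]}=\C a_n\oplus V_{[1,n]}=V_n\oplus\C\tilde a_n .
$$
\end{proposition}
\begin{proof}
The two transforms have the same modulus, and $\langle\tilde a_n,h_k\rangle=\overline{\langle a_n,h_{n-k}\rangle}=0$ for $0\le k<n$. See also \cite[Section 2.2]{simon}.
\end{proof}

\begin{proposition}[Landau--Widom]\label{prop:lw}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quadratic form $\int_{\Omega_n}|x|^2$ on the signals band limited to $[-\pi,\pi]$. For fixed $0<s<1$,
$$
\#\{k:\lambda_k>s\}=n+\frac{1}{\pi^2}\log\Big(\frac{1-s}{s}\Big)\log n+o(\log n).
$$
\end{proposition}
\begin{proof}
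See \cite{lw}.
\end{proof}

This explains why we consider mean energy and typical data. Proposition \ref{prop:lw} gives $\lambda_n\to1/2$. By the min-max principle, at the critical rate every space $V_n$ contains a signal with at most a fraction $1/2+o(1)$ of its energy in $\Omega_n$. No such pulse can therefore be localized to the slot uniformly over all data vectors.

\section{Time Localization for Arbitrary Pulses}

Let $\xi$ be the pulse whose transform is $G/\sqrt f$ where $f>0$, and zero elsewhere. If $G$ is positive almost everywhere on $[-\pi,\pi]$ and zero outside, then $\xi(t)=\sinc(t)=\sin(\pi t)/(\pi t)$.

\begin{theorem}[Localization criterion]\label{thm:first}
Let $0\neq g\in\Ltwo$.
\begin{enumerate}[i)]
\item We have $e_n(k)\le\sigma$ for all $n$ and $k$, and
$$
\lim_{n\to\infty}\frac{L_n}{n}=1-\sigma .
$$
Thus the precoded signal is well localized if and only if $f>0$ almost everywhere.
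\item Let the $d_k$ be independent and identically distributed, with mean zero, variance one and a finite fourth moment. Then the energy of $X(t)$ outside $\Omega_n$ has variance at most $(\E|d_0|^4+2)L_n$, and $\int_{\Omega_n}|X|^2/\|X\|^2\to\sigma$ in probability.
\item As $\min(k,n-k)\to\infty$, the pulse $\xi_k^{(n)}(\cdot+k)$ tends weakly to $\xi$, and
$$
\|\xi_k^{(n)}(\cdot+k)-\xi\|^2\to1-\sigma .
$$
Thus the effective pulses converge in $\Ltwo$ if and only if $f>0$ almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:first}.
\end{proof}

The pulses in \cite[Theorem 1]{grk} have $\sigma=1$. For them, part iii) is the convergence statement used in \cite{grk}, and parts i) and ii) are the corresponding statements about energy. When $\sigma<1$, the bound $e_n(k)\le\sigma$ shows that guard intervals of length $o(n)$ do not help. The next result describes what longer guard intervals achieve for a low-pass pulse.

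\begin{theorem}[Energy profile above the critical rate]\label{thm:profile}
Let $g\in\Ltwo$ be such that $\Sigma=(-\pi\sigma,\pi\sigma)$ up to a null set, with $0<\sigma<1$. Put
$$
\nu(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(\pi\sigma/2)-\sin^2(\omega/2)}},\qquad|\omega|<\pi\sigma .
$$
For $K>0$, let $\Omega_n^K$ be the interval of length $Kn$ with the same center as $\Omega_n$. Then
$$
\lim_{n\to\infty}\frac{\En(V_n,\Omega_n^K)}{n}
=\Phi(K):=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\min\{K,\nu(\omega)\}\,d\omega .
$$
In particular, $\Phi(K)=\sigma K$ for $K\le1/\sin(\pi\sigma/2)$, $\Phi(K)<1$ for every $K$, and $1-\Phi(K)\sim\cot(\pi\sigma/2)/(\pi K)$ as $K\to\infty$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:profile}.
\end{proof}

The profile depends on the pulse only through $\sigma$, so it cannot be improved by smoothing the spectrum within the same band.

\section{Time Localization and Information Rate}

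We next compute the information that reaches a receiver which listens only during the slot.

\begin{proposition}[Information in the slot]\label{prop:rate}
Let $0\ne g\in\Ltwo$ be real and let $d\sim\mathcal N(0,E_sI_n)$. Let $\mathcal I_n$ be the mutual information between $d$ and the restriction of $X(t)+Z(t)$ to $\Omega_n$, where $Z$ is independent white Gaussian noise of spectral density $N_0/2$. Then
$$
\lim_{n\to\infty}\frac{\mathcal I_n}{n}=\frac\sigma2\log_2\Big(1+\frac{2E_s}{N_0}\Big)\quad\textup{bits/symbol}.
$$
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:rate}.
\end{proof}

Consider $\sinc$ pulses of bandwidth $W$ sent at $2W/\rho$ symbols per second, where $\rho<1$, with nominal power $P$. Then $\sigma=\rho$ and $E_s=\rho P/(2W)$. It is shown in \cite{grk} that treating the precoded signal as localized gives the rate $(W/\rho)\log_2(1+\rho P/(N_0W))$, which exceeds the Shannon capacity. By Theorem \ref{thm:first}, the power in the slot tends to $\rho P$. By Proposition \ref{prop:rate}, the rate in the slot tends to
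$$
W\log_2\Big(1+\frac{\rho P}{N_0W}\Big)\quad\text{bits/second},
$$
which is exactly the Shannon capacity at that power.

\section{Leakage at the Critical Rate}

\subsection{The logarithmic term}

The hypotheses of \cite[Theorem 1]{grk} leave the phase of $G$ free, and for this reason they imply no rate of convergence. To see this, let $\varepsilon_n\to0$ be positive. The maps $G\mapsto\varepsilon_n^{-1/2}g\,1_{\{|t|>n\}}$ from $\mathcal L_\infty([-\pi,\pi])$ to $\Ltwo$ have unbounded norms, as distant translates of $\sinc$ show. By the uniform boundedness principle, they are unbounded at some $G$. Every bounded function is a linear combination of two unimodular ones, so we may take $|G|=1$ on the band. Then the $h_k$ are orthonormal, $L_n\ge n\int_{|t|>n}|g|^2$, and $L_n/n$ is not $O(\varepsilon_n)$.

We therefore assume some regularity of the phase. On the other hand, we allow zeros and jumps, of the kind known from the theory of Toeplitz determinants \cite{dik}.

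\begin{definition}[Pulse of Fisher--Hartwig type]\label{def:fh}
Let $r\ge0$, $-\pi=\omega_0<\omega_1<\dots<\omega_{r+1}=\pi$, and $s_j(\omega)=|2\sin((\omega-\omega_j)/2)|$. A pulse is of Fisher--Hartwig type if $G=0$ outside $[-\pi,\pi]$ and
$$
G(\omega)=e^{\phi(\omega)}\prod_{j=0}^rs_j(\omega)^{\alpha_j},\qquad|\omega|<\pi,
$$
where $\alpha_j>-1/2$ and the complex function $\phi$ is Lipschitz on each interval $(\omega_j,\omega_{j+1})$. The real numbers $b_j$ and $\vartheta_j$ are defined by
$$
b_j+i\vartheta_j=\phi(\omega_j+)-\phi(\omega_j-)\quad(1\le j\le r),\qquad
b_0=\re\big(\phi(-\pi+)-\phi(\pi-)\big).
$$
\end{definition}

\begin{theorem}[Exact leakage]\label{thm:second}
For a pulse of Fisher--Hartwig type, $L_n=\kappa\log n+O(1)$, where
$$
\kappa=\frac1{\pi^2}\Big[b_0\coth b_0+\sum_{j=1}^r\frac{b_j}{\sinh b_j}\big(\cosh b_j-\cos\vartheta_j\cos\pi\alpha_j\big)\Big].
$$
Here $b\coth b$ and $b/\sinh b$ are read as $1$ at $b=0$, and the $O(1)$ term depends on the pulse.
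\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:second}.
\end{proof}

The exponent $\alpha_0$ does not appear in $\kappa$. A zero of high order at the band edges can make $g$ decay quickly, but it has no effect on the leading term of the leakage after precoding. For data as in Theorem \ref{thm:first} ii), the actual energy outside the slot differs from $\kappa\log n$ by $O(\sqrt{\log n})$ in probability.

\subsection{A converse for all band limited pulses}

In Theorem \ref{thm:second} we always have $\kappa\ge\pi^{-2}$, with equality for the $\sinc$ pulse. One might hope to do better with a spectrum outside that class, or with a pulse adapted to the block length. This can gain at most a constant.

\begin{theorem}[Least possible leakage]\label{thm:converse}
There is an absolute constant $C$ such that, for every $n\ge1$ and every $0\ne g\in\Ltwo$ with $G=0$ outside $[-\pi,\pi]$,
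$$
L_n(g)\ge\frac{\log n}{\pi^2}-C .
$$
Consequently, the infimum of $L_n(g)$ over these pulses is $\pi^{-2}\log n+O(1)$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:converse}.
\end{proof}

\begin{remark}
The bound does not follow from the band limitation alone. The least leakage of $n$ arbitrary orthonormal band limited signals is $\sum_{k\le n}(1-\lambda_k)$. By Proposition \ref{prop:lw}, this is asymptotic to
$$
\frac{\log n}{\pi^2}\int_{1/2}^1\frac{ds}{s}=\frac{\log2}{\pi^2}\log n .
$$
(The eigenvalues above $1-\varepsilon$ contribute $O(\varepsilon\log n)$. Indeed, $\sum\lambda_k(1-\lambda_k)\sim\pi^{-2}\log n$ by \eqref{eq:S} below, and the eigenvalues in $[\varepsilon,1-\varepsilon]$ account for a fraction $1-2\varepsilon$ of this sum.) Building the waveforms from $n$ equally spaced translates of one pulse therefore costs, asymptotically, exactly a factor $1/\log2$.
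\end{remark}

\subsection{Example: the root-raised-cosine pulse}

Take a root-raised-cosine pulse with roll-off $0<\beta\le1$, sent with $\rho$ times its Nyquist spacing, $0<\rho\le1$. In our units $G$ is Lipschitz, positive for $|\omega|<\rho(1+\beta)\pi$, and zero elsewhere. The critical rate $\rho=1/(1+\beta)$ is the main application in \cite{grk}. There $G(\pm\pi)=0$, so the requirement in \cite[Theorem 1]{grk} that $G$ have no zero on the closed band is not met. The results above cover this case as well as the other rates.

\begin{proposition}\label{prop:rrc}
For the precoded root-raised-cosine signal, with $\beta$ and $\rho$ fixed,
$$
L_n=\begin{cases}
O(1),&\rho(1+\beta)>1,\\[2pt]
\pi^{-2}\log n+O(1),&\rho(1+\beta)=1,\\[2pt]
\big(1-\rho(1+\beta)\big)n+o(n),&\rho(1+\beta)<1.
\end{cases}
$$
\end{proposition}
\begin{proof}
In the first case $f$ is continuous and positive, so $H_n\succeq(\min f)I_n$. Hence
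$$
L_n\le\frac1{\min f}\sum_{k=0}^{n-1}\int_{\R\setminus\Omega_n}|h_k|^2
\le\frac1{\min f}\int(|t|+1)|g(t)|^2dt,
$$
which is finite because $G'\in\Ltwo$. In the second case, $G$ is a constant multiple of $\sin\big((1+\beta)(\pi-|\omega|)/(4\beta)\big)$ near the band edges. Thus $G/s_0$ is even, Lipschitz and bounded away from zero on the band, and Theorem \ref{thm:second} applies with $r=0$, $\alpha_0=1$ and $b_0=0$. The third case is Theorem \ref{thm:first} with $\sigma=\rho(1+\beta)$.
\end{proof}

\section{Conclusions}

For uncorrelated data of equal power, a precoded FTN signal is well localized exactly when the folded spectrum is positive almost everywhere. Otherwise a fixed fraction $1-\sigma$ of its mean energy lies outside the slot. For band limited pulses at the critical rate, the least possible leakage is $\pi^{-2}\log n+O(1)$ symbol energies. Both the $\sinc$ pulse and the root-raised-cosine pulse attain this, and for pulses of Fisher--Hartwig type the additional cost of each jump or interior zero is explicit. We have not determined the $O(1)$ terms, which may matter for short blocks.

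\begin{thebibliography}{99}
\bibitem{mazo} J. E. Mazo, ``Faster-than-Nyquist signaling,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{rusek} F. Rusek and J. B. Anderson, ``Constrained capacities for faster-than-Nyquist signaling,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{wyner} A. D. Wyner, ``The capacity of the band-limited Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 45, 1966.
\bibitem{grk} A. Gattami, E. Ringh, and J. Karlsson, ``Time localization and capacity of faster-than-Nyquist signaling,'' arXiv:1505.03309, 2015.
\bibitem{walk} P. Walk and P. Jung, ``Approximation of L\"owdin orthogonalization to a spectrally efficient orthogonal overlapping PPM design for UWB impulse radio,'' arXiv:1109.3102, 2011.
\bibitem{ishihara} T. Ishihara and S. Sugiura, ``SVD-precoded faster-than-Nyquist signaling with optimal and truncated power allocation,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, 2019.
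\bibitem{zhang} Z. Zhang, M. Yuksel, G. M. Guvensen, and H. Yanikomeroglu, ``Constrained capacity analysis for faster-than-Nyquist signaling,'' arXiv:2607.06496, 2026.
\bibitem{kim} Y. J. D. Kim, ``Faster-than-Nyquist signaling in the finite time-bandwidth product regime,'' arXiv:2312.01253.
\bibitem{lw} H. J. Landau and H. Widom, ``Eigenvalue distribution of time and frequency limiting,'' \emph{J. Math. Anal. Appl.}, vol. 77, 1980.
\bibitem{basor} E. L. Basor, ``Trace formulas for Toeplitz matrices with piecewise continuous symbols,'' \emph{J. Math. Anal. Appl.}, vol. 120, 1986.
\bibitem{dik} P. Deift, A. Its, and I. Krasovsky, ``Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities,'' \emph{Ann. of Math.}, vol. 174, 2011.
\bibitem{bdr} C. de Boor, R. A. DeVore, and A. Ron, ``Approximation from shift-invariant subspaces of $L_2(\R^d)$,'' \emph{Trans. Amer. Math. Soc.}, vol. 341, 1994.
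\bibitem{bl} J. J. Benedetto and S. Li, ``The theory of multiresolution analysis frames and applications to filter banks,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 5, 1998.
\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. Amer. Math. Soc., 2005.
\bibitem{be} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{is} I. A. Ibragimov and V. N. Solev, ``The asymptotic behavior of the prediction error of a stationary sequence with a spectral density of special type,'' \emph{Teor. Veroyatnost. i Primenen.}, vol. 13, pp. 746--750, 1968.
\bibitem{mt} G. Mastroianni and V. Totik, ``Weighted polynomial inequalities with doubling and $A_\infty$ weights,'' \emph{Constr. Approx.}, vol. 16, 2000.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:first}}\label{app:first}

\emph{Part i).} By translation, $e_n(k)=\En(V_{[-k,n-1-k]},J_0)$. These spaces lie in $V_\Sigma$, and they approximate every element of $V_\Sigma$ as $\min(k,n-k)\to\infty$. Lemma \ref{lem:energy} and Proposition \ref{prop:sis} show that $e_n(k)\le\sigma$, and that $e_n(k)\to\sigma$ in this limit. Since $n-L_n=\sum_{k=0}^{n-1}e_n(k)$, the claim follows.

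\emph{Part ii).} The energy outside the slot is $d^*Md$ for a matrix with $0\preceq M\preceq I_n$ and $\Tr M=L_n$. The variables $M_{kk}|d_k|^2$ and $2\re(M_{k\ell}\bar d_kd_\ell)$, $k<\ell$, are uncorrelated. The variance of their sum is therefore at most $(\E|d_0|^4+2)\Tr M^2$, and $\Tr M^2\le L_n\le n$. Hence $d^*Md/n\to1-\sigma$ in probability. Also $\|X\|^2/n=d^*d/n\to1$ in probability.

\emph{Part iii).} Write $x=\xi_k^{(n)}(\cdot+k)$. Identify $\C^n$ with the span $\mathcal T$ of $z^{-k},\dots,z^{n-1-k}$, with scalar product $(p,q)=\int_\T p\bar q$. The Gram matrix becomes the operator $H$ on $\mathcal T$ given by $(Hp,q)=\int_\T p\bar qf$, and $x$ has transform $(H^{-1/2}1)G$.

Fix a trigonometric polynomial $q$, and let $y$ have transform $qG$. Eventually $q\in\mathcal T$, and then
\begin{equation}\label{eq:sqrt}
\langle x,y\rangle=(H^{1/2}1,q)=\frac2\pi\int_0^\infty(Hp_s,q)\,ds,\qquad p_s=(H+s^2)^{-1}1 .
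\end{equation}
For all $p\in\mathcal T$ we have $\int_\T p_s\bar p\,(f+s^2)=\int_\T\bar p$. Thus $p_s$ is the orthogonal projection of $1/(f+s^2)$ onto $\mathcal T$ in $\Lt((f+s^2)d\omega)$. Trigonometric polynomials are dense in that space, so for each $s>0$,
$$
(Hp_s,q)\to\int_\T\frac{f\bar q}{f+s^2}.
$$
Moreover, $|(Hp_s,q)|$ is bounded both by $(q,q)^{1/2}$ and by $s^{-2}(H1,1)^{1/2}(Hq,q)^{1/2}=s^{-2}\|g\|\|y\|$. Dominated convergence in \eqref{eq:sqrt} gives
$$
\langle x,y\rangle\to\int_\T\sqrt f\,\bar q=\langle\xi,y\rangle .
$$
Such $y$ are dense in $V_\Sigma$ and $\|x\|=1$, so $x\to\xi$ weakly. Since $\|\xi\|^2=\sigma$, we get $\|x-\xi\|^2\to1-2\sigma+\sigma$. \qed

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}

The function $\nu/2\pi$ is the equilibrium density of a circular arc. Both it and the substitution used below are classical, and are familiar from Videnskii's inequality \cite[Section 5.1]{be}.

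Put $a=\sin(\pi\sigma/2)$ and $N=\lfloor(n-1)/2\rfloor$. For $x\in\R$, let $k=\lfloor nx\rfloor$ and $B_x=\{|\omega|<\pi\sigma:\nu(\omega)>2|x|\}$. The set $B_x$ is open and symmetric. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}e_n(N+k)\ge\frac{|B_x|}{2\pi}.
\end{equation}
We have $e_n(N+k)\ge\En(V_{[-N-k,N-k]},J_0)$. The transforms of the elements of this space are $e^{ik\omega}T(\omega)G$, where $T$ is a trigonometric polynomial of degree at most $N$. Also, $C_c^\infty(B_x)$ is dense in $\Lt(B_x,f\,d\omega)$. By Lemma \ref{lem:energy} and Proposition \ref{prop:sis}, it is therefore enough to fix $\varphi\in C_c^\infty(B_x)$ and approximate $e^{-ik\omega}\varphi(\omega)$ by such $T$, uniformly on $[-\pi\sigma,\pi\sigma]$, with an error that tends to zero.

Write $e^{-ik\omega}\varphi=F_0+\cos(\omega/2)F_1$, with $F_0$ even and $F_1$ odd. Each $F_i$ is a sum of two terms $e^{\pm ik\omega}\varphi_\pm(\omega)$, where $\varphi_\pm\in C_c^\infty(B_x)$ do not depend on $n$. Substitute $\omega(s)=2\arcsin(a\cos s)$. This function is smooth, even and periodic, and $|\omega'(s)|=2/\nu(\omega(s))$. Since the supports of $\varphi_\pm$ are compact in $B_x$, there is an $\varepsilon>0$ such that, for large $n$,
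$$
|k\omega'(s)|\le(1-\varepsilon)2N
$$
on the supports of $\varphi_\pm(\omega(s))$. For $m\ge2N$, the phase $\pm k\omega(s)-ms$ thus has a derivative of modulus at least $\varepsilon m$ there, and its next two derivatives are $O(m)$. Two integrations by parts show that the $m$th cosine coefficient of $F_i(\omega(s))$ is $O(m^{-2})$, uniformly in $n$. Truncating the cosine series to $m<2N$ gives a uniform error $O(1/N)$.

Now $\cos ms$ is a polynomial in $\sin(\omega/2)=a\cos s$, of degree $m$ and with the parity of $m$. Since $\omega(\pi-s)=-\omega(s)$, only even $m$ occur for $F_0$, and only odd $m$ for $F_1$. An even polynomial in $\sin(\omega/2)$ of degree less than $2N$ is a trigonometric polynomial in $\omega$ of degree at most $N$. So is $\cos(\omega/2)$ times an odd one. This proves \eqref{eq:liminf}.

The functions $\Psi_n(x)=e_n(N+\lfloor nx\rfloor)$ are nonnegative and have integral one. The function $\Psi(x)=|B_x|/2\pi$ has integral $\frac1{2\pi}\int\nu=1$. By \eqref{eq:liminf} and dominated convergence,
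$$
\int|\Psi_n-\Psi|=2\int\max(\Psi-\Psi_n,0)\to0 .
$$
Since $e_n\le1$, it follows that
$$
\frac{\En(V_n,\Omega_n^K)}{n}=\int_{-K/2}^{K/2}\Psi_n+O(1/n)\to\int_{-K/2}^{K/2}\Psi=\Phi(K).
$$

Finally, $\nu$ is unbounded and has minimum $1/a$. At distance $y\to0$ from either endpoint, $\nu\sim\sqrt{c/y}$ with $c=\cot(\pi\sigma/2)$. Hence $1-\Phi(K)=\frac1{2\pi}\int\max(\nu-K,0)\sim c/(\pi K)$. \qed

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

Let $M_n=1_{\Omega_n}\Pi_{V_n}1_{\Omega_n}$ have eigenvalues $\mu_i\in[0,1]$, and put $\gamma=2E_s/N_0$. The signal in the slot has covariance operator $E_sM_n$, so $\mathcal I_n=\frac12\sum_i\log_2(1+\gamma\mu_i)$. We have $\sum_i\mu_i=\sigma n+o(n)$ by Theorem \ref{thm:first}, and
$$
|\log(1+\gamma\mu)-\mu\log(1+\gamma)|\le C_\gamma\,\mu(1-\mu),\qquad0\le\mu\le1 .
$$
It remains to show that $\Tr(M_n-M_n^2)=o(n)$.

Let $M=1_{\Omega_n}\Pi_{V_\Sigma}1_{\Omega_n}$. Then $0\preceq M_n\preceq M\preceq I$ and $\Tr M=\sigma n$. Hence $\Tr(M-M_n)=o(n)$, and $\Tr M^2-\Tr M_n^2=\Tr\big((M-M_n)(M+M_n)\big)=o(n)$. The numbers $c_j=\|1_{J_j}\Pi_{V_\Sigma}1_{J_0}\|_{\rm HS}^2$ have sum $\sigma$. Since $\Pi_{V_\Sigma}$ commutes with integer shifts,
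$$
\Tr(M-M^2)=\|1_{\R\setminus\Omega_n}\Pi_{V_\Sigma}1_{\Omega_n}\|_{\rm HS}^2=\sum_{j\in\Z}\min(|j|,n)\,c_j=o(n),
$$
by dominated convergence. \qed

\section{Proof of Theorem \ref{thm:second}}\label{app:second}

We approximate the vector $a_n$ of Proposition \ref{prop:cd} by a fixed pulse $u$, and show that the leakage on the left of the slot is a truncated first moment of $|u|^2$, up to a bounded error. Throughout, $n$ is large and constants may depend on the pulse. Put $z_j=e^{-i\omega_j}$. Fix a smooth function $\chi$, supported in $(-1,2)$, with $\chi=1$ on $[-\frac12,1]$.

We may assume that all $\alpha_j\ge1$. Indeed, multiply $G$ by $\prod_{j=0}^r(1-z/z_j)^2$. Since $(1-z/z_j)^2=-(z/z_j)s_j^2$, this raises each $\alpha_j$ by two and leaves $b_j$, $\vartheta_j$ and $\kappa$ unchanged. The old and the new $V_n$ both have codimension $2r+2$ in the old $V_{n+2r+2}$. By Lemma \ref{lem:energy}, $L_n$ changes by at most $2r+2$.

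\subsection*{Step 1: Spectral factorization}

Let $\gamma_j=-b_j/\pi$ and $D_j=(1-z/z_j)^{\alpha_j+i\gamma_j}$, with the principal branch. For $x=\omega-\omega_j\in(0,2\pi)$,
\begin{equation}\label{eq:polar}
1-z/z_j=s_j\,e^{i(\pi-x)/2}.
\end{equation}
Thus the periodic function $\log|D_j|-\alpha_j\log s_j$ is piecewise linear, with the jump $-\pi\gamma_j=b_j$ at $\omega_j$. Hence $\log|G|-\sum_j\log|D_j|$ extends from $(-\pi,\pi)$ to a periodic Lipschitz function. It is the real part of a series $\psi=\sum_{k\ge0}\psi_kz^k$ with $\sum k^2|\psi_k|^2<\infty$. The function
$$
D=e^\psi\prod_{j=0}^rD_j
$$
is bounded and analytic in $|z|<1$, and $|D|=|G|$ on the band. Let $u$ and $v$ be the unit energy pulses with transforms $G/D$ and $G/\overline D$.

\subsection*{Step 2: The tails of $u$ and $v$}

Set $b_{r+1}=b_0$ and $\gamma_{r+1}=\gamma_0$. Let $0\le j\le r+1$ and $x=\omega-\omega_j$. On each side of $\omega_j$ that lies in the band, we have $G/D=|x|^{-i\gamma_j}m(x)$ for small $x$, where $m$ is absolutely continuous with $m'\in\Lt$. Denote its one-sided limits, which are unimodular, by $m_j^\pm$. Put $m_0^-=m_{r+1}^+=0$. By \eqref{eq:polar},
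$$
m_j^+/m_j^-=e^{i(\vartheta_j-\pi\alpha_j)},\qquad1\le j\le r .
$$
For each $j$, subtract from $G/D$ the function that equals $m_j^\pm|x|^{-i\gamma_j}e^{-|x|}$ for $\pm x>0$. The remainder is continuous on $\R$. Its derivative is in $\Ltwo$, since $(m(x)-m_j^\pm)/x$ is square integrable by Hardy's inequality. Taking inverse transforms gives
\begin{equation}\label{eq:u}
u(t)=\sum_{j=0}^{r+1}\frac{\Gamma(1-i\gamma_j)}{2\pi}\,e^{i\omega_jt}
\Big[m_j^+(1-it)^{i\gamma_j-1}+m_j^-(1+it)^{i\gamma_j-1}\Big]+R(t),
\end{equation}
where $\int(1+t^2)|R|^2<\infty$. The same argument applies to $\overline G$, which has the same $D$, and for which the role of $u$ is played by $\overline{v(-t)}$. Therefore
\begin{equation}\label{eq:tails}
\int_{|t|>n}\big(|u|^2+|v|^2\big)=O(1/n).
\end{equation}

For $t\le-1$, the $j$th term of \eqref{eq:u} is $c_je^{i\omega_jt}|t|^{i\gamma_j-1}+O(t^{-2})$, where
$$
c_j=\frac{\Gamma(1-i\gamma_j)}{2\pi i}\big(m_j^+e^{b_j/2}-m_j^-e^{-b_j/2}\big).
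$$
Since $|\Gamma(1-i\gamma_j)|^2=b_j/\sinh b_j$, we obtain
\begin{equation}\label{eq:kminus}
\kappa^-:=\sum_{j=0}^{r+1}|c_j|^2
=\frac1{2\pi^2}\Big[b_0\coth b_0+\sum_{j=1}^r\frac{b_j}{\sinh b_j}\big(\cosh b_j-\cos(\vartheta_j-\pi\alpha_j)\big)\Big].
\end{equation}
Expand $\int_{-n}^{-1}|t||u|^2dt$. The diagonal terms give $\kappa^-\log n$. The frequencies $\omega_0,\dots,\omega_{r+1}$ are distinct, so the cross terms are bounded, by integration by parts. The terms containing a remainder are bounded by the Cauchy--Schwarz inequality.

Define $\Lambda_n(t)=\min(j,n)$ on $J_{-j}$ for $j\ge1$, and $\Lambda_n(t)=0$ for $t\ge-\frac12$. For $t<0$, this differs from $\min(|t|,n)$ by at most $\frac12$. Using \eqref{eq:u} and \eqref{eq:tails}, we conclude that
\begin{equation}\label{eq:moments}
\int\Lambda_n|u|^2=\kappa^-\log n+O(1),\qquad\int\Lambda_n^2|u|^2=O(n).
\end{equation}

\subsection*{Step 3: Approximation of $a_n$ and $\tilde a_n$}

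We show that, for a suitable choice of the phase of $a_n$,
\begin{equation}\label{eq:pred}
\|\tilde a_n-v(\cdot-n)\|^2=\|a_n-u\|^2=O(1/n).
\end{equation}
Estimates of this kind are known in prediction theory \cite{is}. We include a proof for our class of spectra.

Let $N=\lfloor n/(2r+3)\rfloor$. Fix $j$, put $\zeta=z/z_j$, and expand $1/D_j=\sum_{k\ge0}y_k\zeta^k$ in the open disk. The $\ell$th backward difference of $(y_k)$ is the coefficient sequence of $(1-\zeta)^{\ell-\alpha_j-i\gamma_j}$, and so it is $O(k^{\alpha_j-1-\ell})$. The polynomial $q_j=\sum_ky_k\chi(k/N)\zeta^k$ has degree less than $2N$, and $|q_j|\le CN^{\alpha_j}$ on the circle.

Take an integer $M>\alpha_j+1$. The $M$th backward difference of $y_k(1-\chi(k/N))$ vanishes for $k\le N$. By the discrete product rule it is $O(k^{\alpha_j-1-M})$, uniformly in $N$. Summing over $k$ gives $s_j^M|1/D_j-q_j|\le CN^{\alpha_j-M}$ on the circle, away from $z_j$. Use this bound where $Ns_j\ge1$ and the bound on $q_j$ elsewhere. Since $|D_j|\le Cs_j^{\alpha_j}$, we get
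$$
|1-q_jD_j|\le\frac{C}{1+Ns_j}.
$$
The function $e^{-\psi}$ has a square integrable derivative on the circle. By the Cauchy--Schwarz inequality, its Taylor polynomial $q_*$ of degree $N$ satisfies $|1-q_*e^\psi|\le CN^{-1/2}$. Hence $q=q_*\prod_jq_j$ has degree at most $n$, and
$$
\dist(u,V_{[0,n]})^2\le\int_\T|G/D-qG|^2=\int_\T|1-qD|^2=O(1/n).
$$

For $k\ge1$ we have $\langle u,h_k\rangle=\int_\T\overline{Dz^k}=0$. The projection of $u$ onto $V_{[0,n]}$ is therefore $ca_n$, and we choose the phase so that $0\le c\le1$. Then $\|a_n-u\|^2=2(1-c)\le2(1-c^2)=O(1/n)$. The transforms of $\tilde a_n-v(\cdot-n)$ and $a_n-u$ both have modulus $|G||Q_n-1/D|$. This proves \eqref{eq:pred}.

\subsection*{Step 4: The energy far from the slot}

We show that
\begin{equation}\label{eq:far}
\En\big(V_n,\R\setminus[-n,2n]\big)=O(1).
\end{equation}
Put $\alpha=\sum_j\alpha_j$ and $[h]=1+n|h|$, and introduce the periodic functions
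$$
w_n=\prod_{j=0}^r(s_j+1/n)^{\alpha_j},\qquad\eta_n=\sum_{j=0}^r(s_j+1/n)^{-1}.
$$
Each $s_j$ has Lipschitz constant one, so $w_n(x)\le[x-y]^\alpha w_n(y)$. Since all $\alpha_j\ge1$, the same inequality holds for $w_n\eta_n$. For the same reason, $G$ is Lipschitz on $\R$ and $|G'|\le Cw_n\eta_n$. Consequently
\begin{equation}\label{eq:Gdiff}
|G(x)-G(y)|\le\frac Cn\,[x-y]^{\alpha+1}w_n(y)\eta_n(y),\qquad x,y\in\R .
\end{equation}

Multiplication by $\chi(t/n)$ corresponds to convolution in frequency with a kernel $k_n$, where $|k_n(h)|\le C_Mn[h]^{-M}$ for every $M$. Let $X\in V_n$ have transform $pG$, with $p$ regarded as a periodic function of $\omega$. Since $\chi=1$ on $[0,1]$, we have $k_n*p=p$.

We first need a Remez type inequality, compare \cite{mt}. By the Cauchy--Schwarz inequality and periodicity,
$$
|p(x)|w_n(x)\le\int_\R|k_n(x-y)|\,[x-y]^\alpha|p(y)|w_n(y)\,dy
\le C\Big(n\int_\T|p|^2w_n^2\Big)^{1/2}.
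$$
For a small fixed $\varepsilon>0$, the set where some $s_j<\varepsilon/n$ therefore carries at most half of $\int_\T|p|^2w_n^2$. On the rest of the band, $w_n\le C|G|$. Thus $\int_\T|p|^2w_n^2\le C\|X\|^2$. It follows that the map $X\mapsto p(y)w_n(y)/(1+|y|)$ from $V_n$ to $\Ltwo$ has norm $O(1)$.

The transform of $(1-\chi(t/n))X(t)$ is
$$
\int_\R k_n(x-y)\big(G(x)-G(y)\big)p(y)\,dy .
$$
It is obtained by following the map above by the integral operator with kernel
$$
k_n(x-y)\big(G(x)-G(y)\big)\frac{1+|y|}{w_n(y)}.
$$
This kernel vanishes unless $|x|\le\pi$ or $|y|\le\pi$, and in that case $1+|y|\le C[x-y]$. By \eqref{eq:Gdiff}, its modulus is at most $C[x-y]^{-1}\eta_n(y)/(1+|y|)$. Since $\int[h]^{-2}dh=2/n$ and $\int_\T\eta_n^2=O(n)$, the operator has Hilbert--Schmidt norm $O(1)$. So does the composition. Since $1-\chi(t/n)=1$ outside $[-n,2n]$, this proves \eqref{eq:far}.

\subsection*{Step 5: Summation}

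By Proposition \ref{prop:cd} and Lemma \ref{lem:energy},
$$
e_n(k)-e_n(k-1)=\int_{J_k}\big(|a_n|^2-|\tilde a_n|^2\big).
$$
As $e_n(k)\to0$ for $k\to-\infty$, summing twice gives
\begin{equation}\label{eq:sum}
\sum_{k=-n}^{-1}e_n(k)=\int\Lambda_n|a_n|^2-\int\Lambda_n|\tilde a_n|^2 .
\end{equation}
By \eqref{eq:moments} and \eqref{eq:pred},
$$
\Big|\int\Lambda_n\big(|a_n|^2-|u|^2\big)\Big|\le2\|\Lambda_nu\|\,\|a_n-u\|+n\|a_n-u\|^2=O(1).
$$
By \eqref{eq:tails} and \eqref{eq:pred},
$$
\int\Lambda_n|\tilde a_n|^2\le2n\|\tilde a_n-v(\cdot-n)\|^2+2n\int_{t<-n}|v|^2=O(1).
$$
Together with \eqref{eq:moments}, \eqref{eq:far} and \eqref{eq:sum}, this shows that the leakage on the left of the slot is $\kappa^-\log n+O(1)$.

The reflection $X(t)\mapsto\overline{X(n-1-t)}$ exchanges the two sides of the slot and replaces $G$ by $\overline G$. The coefficient for the right side is therefore \eqref{eq:kminus} with $\vartheta_j$ replaced by $-\vartheta_j$. The two coefficients add up to $\kappa$. \qed

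\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

We compare the projection onto $V_n$ with the time limiting operator, in the frequency domain. If their kernels are close near each band edge, the Christoffel--Darboux decomposition forces the projection to couple the two edges strongly. The time limiting operator has no such coupling.

Assume $n\ge4$, and shift time so that the slot is $[-n/2,n/2]$. Use the unitary Fourier transform to work in $\Lt([-\pi,\pi])$. Let $\Pi(x,y)$ be the kernel of the projection onto $V_n$. The energy in the slot is the quadratic form with kernel
$$
S(x,y)=\frac{\sin(n(x-y)/2)}{\pi(x-y)} .
$$
Direct integration gives
\begin{equation}\label{eq:S}
n-\|S\|_{\rm HS}^2=\int_\R\min(|h|,2\pi)\frac{\sin^2(nh/2)}{\pi^2h^2}\,dh=\frac{\log n}{\pi^2}+O(1).
\end{equation}
Since $\Tr(\Pi S)=n-L_n$ and $\|\Pi\|_{\rm HS}^2=n$, we have $2L_n=\|\Pi-S\|_{\rm HS}^2+n-\|S\|_{\rm HS}^2$. It thus suffices to prove that
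\begin{equation}\label{eq:goal}
\|\Pi-S\|_{\rm HS}^2\ge\frac{\log n}{\pi^2}-C .
\end{equation}
All constants in this proof are absolute.

Proposition \ref{prop:cd} gives functions $F$ and $\tilde F$, with $|F|=|\tilde F|$, such that
$$
(1-e^{-i(x-y)})\Pi(x,y)=F(x)\overline{F(y)}-\tilde F(x)\overline{\tilde F(y)} .
$$
For an interval $I$, put $m_I=\int_I|F|^2$ and $c_I=\int_IF\overline{\tilde F}$, so that $|c_I|\le m_I$. Then
$$
\mathcal Q(I,I'):=\int_I\int_{I'}4\sin^2\Big(\frac{x-y}2\Big)|\Pi(x,y)|^2\,dy\,dx
=2m_Im_{I'}-2\re(c_I\overline{c_{I'}}).
$$
The identity
$$
(m_Im_{I'}-|c_I||c_{I'}|)^2-(m_I^2-|c_I|^2)(m_{I'}^2-|c_{I'}|^2)=(m_I|c_{I'}|-m_{I'}|c_I|)^2
$$
yields the reverse Cauchy--Schwarz inequality (Acz\'el's inequality)
\begin{equation}\label{eq:reverse}
\mathcal Q(I,I')\ge\sqrt{\mathcal Q(I,I)\,\mathcal Q(I',I')} .
\end{equation}

Let $\delta=2\pi/n$ and $N=\lfloor n/4\rfloor$. For $1\le j\le N$, put $I_j=[\pi-j\delta,\pi-(j-1)\delta]\subset[\pi/2,\pi]$ and $I_{-j}=-I_j$. Write $\|\cdot\|_{j,k}$ for the norm of $\Lt(I_j\times I_k)$, and let $\varepsilon_j=\|\Pi-S\|_{j,j}$ for $1\le|j|\le N$.

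Consider first the diagonal squares. Since $\int_{I_j}e^{inx}dx=0$, we have $\|(x-y)S\|_{j,j}^2=\delta^2/(2\pi^2)$. For $|h|\le\delta$, we have $(1-\delta^2/24)|h|\le|2\sin(h/2)|\le\delta$. The triangle inequality gives
\begin{equation}\label{eq:diag}
\sqrt{\mathcal Q(I_j,I_j)}\ge\frac{\delta(1-\theta_j)}{\sqrt2\,\pi},\qquad
\theta_j=\min\Big\{1,\ \frac{\delta^2}{24}+\sqrt2\,\pi\varepsilon_j\Big\}.
\end{equation}

Next, let $1\le j,k\le N$. On $I_j\times I_{-k}$ we have $|2\sin((x-y)/2)|\le2\pi-(x-y)\le(j+k)\delta$. By \eqref{eq:reverse} and \eqref{eq:diag},
$$
\|\Pi\|_{j,-k}\ge t_{jk}:=\frac{\sqrt{(1-\theta_j)(1-\theta_{-k})}}{\sqrt2\,\pi(j+k)} .
$$
On the same square $x-y\ge\pi$, so $\|S\|_{j,-k}\le\delta/\pi^2$. Hence
$$
\|\Pi-S\|_{j,-k}^2\ge t_{jk}^2-\frac{2\delta t_{jk}}{\pi^2}
\ge\frac{1-\theta_j-\theta_{-k}}{2\pi^2(j+k)^2}-\frac{\delta}{j+k}.
$$
Both kernels are Hermitian, so the same bound holds on $I_{-k}\times I_j$.

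All these squares have disjoint interiors. Add their contributions, using
$$
\sum_{j,k=1}^N\frac1{(j+k)^2}=\log n+O(1),\qquad
\sum_{k\ge1}\frac1{(j+k)^2}\le\frac1j,\qquad
\sum_{j,k=1}^N\frac{\delta}{j+k}\le2N\delta\le\pi .
$$
This gives
$$
\|\Pi-S\|_{\rm HS}^2
\ge\frac{\log n}{\pi^2}+\sum_{1\le|j|\le N}\Big(\varepsilon_j^2-\frac{\theta_j}{\pi^2|j|}\Big)-C
\ge\frac{\log n}{\pi^2}+\sum_{1\le|j|\le N}\Big(\varepsilon_j^2-\frac{\varepsilon_j}{|j|}\Big)-C' .
$$
Each term of the last sum is at least $-1/(4j^2)$, and \eqref{eq:goal} follows. The matching upper bound on the infimum is Theorem \ref{thm:second} applied to the $\sinc$ pulse. \qed

\end{document}
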